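# A POLYNOMIAL TIME APPROXIMATION SCHEME FOR FIXED PARTITION INVENTORY ROUTING IN THE EUCLIDEAN PLANE

Claude

*Autonomous unpublished manuscript*

We give a deterministic polynomial time approximation scheme for the best fixed partition policy in the inventory routing problem with one warehouse, an unlimited fleet and Euclidean distances in the plane. The vehicle capacity and the retailers' constant demand rates, holding costs and order costs are arbitrary, and the capacity is respected exactly. The proof rests on a second scheme, for planar routing problems with a fixed number of vehicle types, unsplittable loads in a fixed number of dimensions, and limits on route length. That scheme comes within a factor $1+\epsilon$ of the optimal cost while exceeding capacities and length limits by at most the same factor. Neither guarantee needs a probabilistic assumption.

Many distribution problems ask for a division of the customers into groups, each served by one vehicle. Bramel and Simchi-Levi (1995) proposed one method for all such problems: select seeds, attach customers to them, and turn the result into routes. For the capacitated vehicle routing problem (**CVRP**) they proved that a version of the method is asymptotically optimal on random instances. For the inventory routing problem (**IRP**) they searched among *fixed partition policies*, in which each group is replenished together at its own constant interval. There they gave no guarantee, and their experiments left gaps of 4.5% to 7.7% to a lower bound.

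Most analyses of partition policies for capacitated vehicles are asymptotic; see Anily and Federgruen (1990), Chan, Federgruen and Simchi-Levi (1998), and Anily and Bramel (2004). The last paper gives a lower bound on fixed partition policies that is asymptotically 98.5% effective. For uncapacitated vehicles, Fukunaga, Nikzad and Ravi (2014) obtain constant factors within classes of periodic policies. We know of no earlier polynomial time approximation scheme for the best fixed partition policy.

Arbitrary capacity is an obstacle even without inventories. For the planar **CVRP** with unit demands, the polynomial time schemes of Haimovich and Rinnooy Kan (1985) and Adamaszek, Czumaj and Lingas (2010) restrict the capacity. For arbitrary capacity, Das and Mathieu (2015) give a quasi-polynomial scheme, and Sitters (2025) reduces the time to $n^{O(\log\log n)}$. For unsplittable demands, Grandoni, Mathieu and Zhou (2023) obtain the ratio $2+\epsilon$. All of these algorithms respect the capacity exactly.

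We show that, in the plane, a seed based method can reach any fixed accuracy in polynomial time. Theorem 1 covers a fixed number of vehicle types and load dimensions, and allows constraints to be exceeded by a factor $1+\epsilon$. Theorem 2, the main result, finds a feasible fixed partition policy within $1+\epsilon$ of the best one.

The idea of passing from capacitated routing to an uncapacitated problem with many paths is due to Sitters, and our dynamic program uses the dissection and portals of Arora (1998). We add three ingredients:

- a description of the traffic across the boundary of a square that takes only logarithmically many bits;
- a way of assembling paths into routes that balances several constraints at once;
- a decomposition of the **IRP** under which its unboundedly many cycle times interact through only logarithmically many bits.

Section 1 gives notation and defines an auxiliary path problem. Section 2 describes the framework and solves the path problem. Section 3 treats the **CVRP** and its extensions, and Section 4 treats the **IRP**. Section 5 contains concluding remarks.

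## 1. PRELIMINARIES

The depot is the origin of the Euclidean plane. Customer $i\in N=\{1,\dots,n\}$ is at $x_i$, at distance $d_i>0$ from the depot. Let $L(S)$ be the length of a shortest tour through $S$ and the depot. The function $L$ is monotone and subadditive. For numbers $a_i$ we write $a(S)=\sum_{i\in S}a_i$.

All data are rational. Distances are evaluated to polynomially many bits, and we absorb the resulting errors in $\epsilon$. We take $1/\epsilon$ to be a sufficiently large integer and put $\rho=2^{-1/\epsilon}$. The symbol $O(\cdot)$ hides absolute constants, so it suffices to prove guarantees of the form $1+O(\epsilon)$. The constants in $O_\epsilon(\cdot)$ may depend on $\epsilon$.

For $o\in\{0,\dots,1/\epsilon-1\}$, the circles about the depot with radii $2^{o+j/\epsilon}$, $j\in\mathbb Z$, divide the plane into rings. Decompositions of this kind appear in Adamaszek, Czumaj and Lingas.

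**Lemma 1.** *For every $S\subseteq N$, the average over $o$ of $\sum_{\text{rings }A}L(S\cap A)$ is at most $(1+O(\epsilon))L(S)$.*

**Proof.** Consider a ring that meets $S$. Take the part of an optimal tour of $S$ that lies in it, those of its two bounding circles that the tour reaches, and two segments from the inner circle to the depot. This graph is connected. The tour crosses each circle an even number of times, so duplicating some arcs of the circles makes the graph Eulerian.

Thus a circle of radius $R$ adds $O(R)$ to the total, and only if $R\le L(S)/2$. The powers of two up to $L(S)/2$ sum to at most $L(S)$, and each is a radius for exactly one $o$. ∎

Call an instance *bounded* if $\rho\le d_i\le1$ for all $i$. In all our problems, a subset of a feasible route is feasible, and a route costs a multiple of its length plus a sum over its customers. We may therefore try every $o$, solve each nonempty ring separately after rescaling, and keep the best result. By Lemma 1, it suffices to treat bounded instances.

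### The PAP

The *path assignment problem* (**PAP**) has $n$ customers, some *colors* and some integer *budgets*. Color $c$ has terminals $a_c,b_c$, which may coincide, an integer $m_c\ge1$, and a length bound $\ell_c$. All customers and terminals lie in $[-2,2]^2$.

Each customer has a list of *options*. An option has a cost, consumes a nonnegative integer amount of each budget, and may carry one color.

A solution selects one option per customer within the budgets. For each color $c$, it also provides $m_c$ paths from $a_c$ to $b_c$, of total length at most $\ell_c$, that together visit all customers whose selected option has color $c$. Its cost is the total cost of the selected options.

## 2. THE FRAMEWORK OF THE APPROXIMATION SCHEME

We consider routing problems with a set of *vehicle types*, each available in unlimited number. Type $\tau$ has a cost $\alpha_\tau>0$ per unit distance and a length limit $B_\tau\in(0,\infty]$. When served by type $\tau$, customer $i$ incurs a cost $p_{i\tau}\in[0,\infty]$ and has a load vector $w_{i\tau}\in\mathbb Q_+^k$.

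A *route* consists of a type $\tau$ and a tour through the depot and a set $S$. If the tour has length $\ell$, the route costs
$$\alpha_\tau\ell+\sum_{i\in S}p_{i\tau}.$$
It is *$\lambda$-feasible* if $\ell\le\lambda B_\tau$ and every coordinate of $\sum_{i\in S}w_{i\tau}$ is at most $\lambda$. *Feasible* means 1-feasible. A solution serves each customer on exactly one route.

### 2.1. The Scheme

**Phase I.** Choose how many copies to use of each *seed*. A seed is a rough description of a route: a polygon with short legs, and an allowance of length and load for each leg.

**Phase II.** Solve a **PAP** with one color for each leg of each seed. This controls the total length and load over all copies of a leg.

**Phase III.** Distribute the resulting paths among the vehicles so that each vehicle nearly meets its constraints.

### 2.2. A Solution Method for PAP

**Lemma 2.** *Fix $\eta\in(0,1)$ and the numbers of colors and budgets. Let $\nu$ bound $n$, the budgets, and all $m_c$ and $\ell_c$. If the **PAP** has a solution, then in time polynomial in $\nu$ and the input length we can find a solution of at most the optimal cost, with each bound $\ell_c$ relaxed to $(1+\eta)\ell_c+\eta$.*

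**Proof.** It suffices to obtain $(1+\eta)\ell_c+O(\eta)$.

*The dissection.* Lay down a grid of squares of side $\eta/\nu$, called *leaves*. Move each customer and terminal to the center of its leaf. Doing or undoing this changes the length of a color by $O(\eta)$. From now on the side of a leaf is the unit of length.

All points lie in a block of $W\times W$ leaves, where $W=O(\nu/\eta)$ is a power of two. Move the lower left corner of the block down and left by independent uniform integers in $\{0,\dots,W-1\}$. Take the resulting point as the origin and as the lower left corner of a root square of side $2W$. Divide the root recursively into four children, down to the leaves. The algorithm tries all $W^2$ shifts.

Let $\chi$ be the number of colors. Choose powers of two $q=\Theta(\chi/\eta)$ and $P=\Theta(\chi\log W/\eta)$, with sufficiently large constants and $P\ge q$. Then $2^{O(P)}$ is polynomial in $\nu$.

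For a square $C$ of side $s$, let $\pi_C$ round both coordinates down to multiples of $\max\{1/q,s/P\}$. It maps the boundary of $C$ to at most $4P$ boundary points, the *ports* of $C$. If $x$ is on the boundary of both $C$ and a child $C'$, then
$$\pi_C(x)=\pi_C(\pi_{C'}(x)),\qquad |\pi_C(x)-\pi_{C'}(x)|\le s/P. \tag{1}$$

*Coarse vectors.* List the ports of $C$ in cyclic order. An integer vector on the ports is *coarse* if, for some integer $g\ge1$, all entries but the last are multiples of $g$ and their absolute values sum to at most $5Pg$. Given $g$ and the sum of all entries, there are $2^{O(P)}$ coarse vectors.

For integer vectors $f,f'$ on finite point sets, with equal sums, let $\operatorname{dist}(f,f')$ be the least total length of a multiset of directed segments that transports $f$ to $f'$. Computing it is a transportation problem.

Every integer vector $f$ on the ports with $\|f\|_1\le F$ has a coarse approximation $\hat f$ with the same sum and
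$$\operatorname{dist}(f,\hat f)\le 4sF/P. \tag{2}$$
To see this, take $g=\max\{1,\lceil F/P\rceil\}$ and round every partial sum of $f$, except the full sum, down to a multiple of $g$. The entries of $\hat f$ before the last have absolute sum at most $F+4Pg\le5Pg$. Each partial sum changes by at most $g-1\le F/P$, so transport along the perimeter gives (2).

*States.* A state of $C$ records a consumption of each budget and, for each color:

- a bound on length, which is a multiple of $1/W^2$;
- a coarse vector $f$ of net outflows at the ports;
- a set of *active points*, consisting of some ports and all terminals of that color in $C$;
- a partition of the active points into blocks, such that no two blocks contain pairs of ports that alternate around the boundary.

All numbers, including $g$, are confined to a polynomial range. There are at most $4^{4P}$ noncrossing partitions of $4P$ points. Hence there are polynomially many states.

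A *realization* of the state selects options for the customers in $C$ with the stated consumption. For each color $c$, it gives a multiset of directed segments in $C$, within the length bound, with two properties.

1. Outdegree minus indegree is $m_c$ at $a_c$ and $-m_c$ at $b_c$, if these lie in $C$. The two amounts are added if the terminals coincide. It is $-f(y)$ at each port $y$, and zero elsewhere.
2. In the union of the segments, viewed as a subset of the plane, the points of each block are connected to one another. Every customer of color $c$ is connected to an active point.

*The recursion.* We store the cheapest realization found for each state.

In a leaf, a knapsack recursion gives the cheapest selection for each consumption vector and each set of colors used. We also enumerate all multisets of segments among the center and the $4q$ ports, with polynomially bounded multiplicities. Since $q$ is constant, this takes polynomial time.

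For a larger square $C$, take any four states of its children and unite their realizations. For each color, perform the following steps in all possible ways.

(a) Choose some active ports of the children that lie on the boundary of $C$. Link each to its image under $\pi_C$ by two opposite segments. Merge blocks and links that share a point.

(b) Among the points of the merged blocks, choose the active points of $C$, so that every merged block contains one. Restrict the partition to these points, and merge crossing blocks until none remain.

(c) Choose a coarse vector $f$ with the correct sum. Add a shortest transport from the sum of the children's vectors to $f$. Add the new lengths to the children's length bounds and round up.

The last merging in (b) is valid because connected unions of segments in $C$ that join alternating boundary points must intersect. So the outcome is a realization. There are polynomially many transitions, and the new state depends only on the children's states and the choices made.

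At the root we accept states with zero outflow, no active ports, and admissible lengths and consumption. By property 1, $a_c$ and $b_c$ lie in the same component. By property 2, so do all customers of color $c$. Subdivide the segments of this component where they meet, and add $m_c$ artificial arcs from $b_c$ to $a_c$. The resulting digraph is Eulerian. Deleting the artificial arcs from an Euler tour leaves the required $m_c$ paths.

*The error.* Fix an optimal solution, drawn as polygonal paths through leaf centers. Consider one color, of total length $\ell$. Let $F_C$ count its entries into and exits from $C$. Move each such crossing $x$ to $\pi_C(x)$, and let $f_C$ be the resulting vector of net outflows.

We follow the recursion with the options of this solution and the vectors $\hat f_C$ from (2). The active points are the points $\pi_C(x)$ and the terminals. We maintain the invariant that the images of the two ends of each maximal subpath in $C$ lie in one block.

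In a leaf, move the boundary ends of the subpaths to their ports, and add the transport from $f_C$ to $\hat f_C$. This adds $O(F_C/q)$ to the length.

In a larger square, use in (a) the link from $\pi_{C'}(x)$ to $\pi_C(x)$ for each crossing $x$ of the boundary of $C$. A crossing between two children has the same image in both. Therefore the blocks met along a maximal subpath in $C$ are merged with the images of its ends. This preserves the invariant and makes the choice in (b) admissible.

Crossings between children cancel in $\sum_{C'}f_{C'}$. By (1), this sum is within distance $sF_C/P$ of $f_C$, and the links have length at most $2sF_C/P$. With (2) and the triangle inequality, the length added over the whole dissection is
$$O\Big(\sum_{\text{leaves }C}F_C/q+\sum_C \operatorname{side}(C)F_C/P\Big). \tag{3}$$
Rounding the length bounds adds $O(1)$ more, which is $O(\eta)$ in the original units.

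The paths cross $O(\ell)$ grid lines. For $s\le W$, a grid line bounds squares of side $s$ with probability $1/s$. So the expectation of (3) is $O(1/q+\log W/P)\,\ell\le\eta\ell/(2\chi)$. By Markov's inequality, some shift makes (3) at most $\eta\ell$ for every color simultaneously. For this shift, the recursion reaches an accepted state at no more than the optimal cost. ∎

## 3. THE CAPACITATED VEHICLE ROUTING PROBLEM

### 3.1. Formulation

With one type, $k=1$, no service costs and no length limit, the model of Section 2 is the **CVRP** with unsplittable demands. A finite limit gives the distance constrained version mentioned at the end of Bramel and Simchi-Levi's paper.

**Theorem 1.** *Fix $\epsilon>0$, the number of vehicle types and the load dimension $k$. Given a feasible instance of the routing problem of Section 2 in the Euclidean plane, a deterministic polynomial time algorithm finds a solution with $(1+\epsilon)$-feasible routes whose cost is at most $1+\epsilon$ times that of the best feasible solution.*

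Some relaxation of feasibility is necessary unless P = NP. With all customers at one point, a ratio below $3/2$ would solve the partition problem.

Section 4 needs a slightly stronger statement. We allow a customer to take an *outside option* instead of joining a route. An outside option has a nonnegative cost and consumes nonnegative integer amounts of a fixed number of budgets.

**Lemma 3.** *Fix $\epsilon$, $k$, and the numbers of types and budgets. For a feasible bounded instance with outside options, we can find a solution that respects the budgets, has $(1+O(\epsilon))$-feasible routes, and costs at most $1+O(\epsilon)$ times the optimum. The time is polynomial in the input length and the sizes of the budgets.*

Theorem 1 follows from Lemmas 1 and 3. The rest of this section proves Lemma 3.

### 3.2. Selection of Seeds

Put
$$\zeta=\epsilon\rho,\qquad \sigma=\epsilon^3\zeta^3/k^2,\qquad r=\zeta\sigma/k,\qquad J_0=6/(\epsilon r).$$
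A customer is *small* for type $\tau$ if all coordinates of $w_{i\tau}$ are at most $\sigma$, and *large* otherwise.

A *seed* consists of a type $\tau$ and the following data.

- Points $a_0,\dots,a_J$ of the grid $\epsilon r\mathbb Z^2$ in $[-2,2]^2$, where $J\le J_0$ and $a_0=a_J$ is the depot. They form the *polygon* of the seed.
- For each leg $j=1,\dots,J$, a multiple $\ell_j$ of $\epsilon r$ with $|a_j-a_{j-1}|\le\ell_j\le2r$, and a nonnegative vector $v_j$ whose coordinates are multiples of $\epsilon/J_0$.
- At most $k/\sigma$ *slots*. Each has a leg and a nonnegative vector whose coordinates are multiples of $\epsilon\sigma/k$.

We require that the *length* $\ell=\sum_j\ell_j$ of the seed satisfy
$$2\rho\le\ell\le(1+6\epsilon)\min\{B_\tau,3/\epsilon\}.$$
We also require that the $v_j$ and the slot vectors sum to at most $1+2\epsilon$ in each coordinate. The number of seeds is a constant, so Phase I can try all choices of multiplicities between $0$ and $n$.

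For each choice we form a **PAP**. Leg $j$ of a seed with multiplicity $m\ge1$ is a color with terminals $a_{j-1},a_j$, with $m$ paths and with length bound $m\ell_j$. Each customer keeps its outside options. A customer within distance $2r$ of $a_j$, with $p_{i\tau}$ finite, also has the following options at cost $p_{i\tau}$.

- If it is small, it may take the color of the leg. Its load is rounded down to multiples of $\epsilon/(nJ_0)$ and charged to $k$ budgets, given by $mv_j$.
- If it is large, it may take any slot of the leg whose vector dominates its load. This option has no color. A budget allows each slot to be taken $m$ times.

We claim that for some choice, the sum of $\alpha_\tau m\ell$ over the seeds plus the optimal **PAP** cost is at most $1+O(\epsilon)$ times the routing optimum.

Start with an optimal solution. Cut every tour of length $L>3/\epsilon$ into $\lceil\epsilon L\rceil$ equal parts, and serve the customers of each part by a shortest tour. This preserves feasibility and adds at most $4\epsilon L$. Now every tour has length $L\in[2\rho,3/\epsilon]$.

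Divide such a tour, starting at the depot, into $\lceil L/r\rceil\le2L/r$ arcs of length at most $r$. Extend each arc to the grid points nearest its ends. Round up its length, the total load of its small customers, and the load of each large customer. Each leg gains at most $3\epsilon r$ in length, and the route has at most $k/\sigma$ large customers. We obtain a seed of length at most $(1+6\epsilon)L$. The extended arcs form a solution of the corresponding **PAP**, which proves the claim.

### 3.3. From Paths to Routes

Apply Lemma 2 with $\eta=\epsilon\rho/J_0$, and consider a seed of multiplicity $m$ and length $\ell$. Its paths have total length at most $(1+2\epsilon)m\ell$. Its small customers have total load at most $m(\sum_jv_j+\epsilon)$, coordinatewise. Shortcut the paths so that each of these customers is served by exactly one of them.

It remains to form $(1+O(\epsilon))$-feasible routes of type $\tau$ with total length at most $(1+O(\epsilon))m\ell$.

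*Making the pieces small.* For a path of leg $j$, let $\theta$ be its length plus the sum of all coordinates of its load. If $\theta\le\sigma$, keep the path.

Otherwise divide its customers greedily into consecutive groups, each spanning length at most $\sigma$ and having load at most $\sigma$ in each coordinate. There are at most $1+2\theta/\sigma\le3\theta/\sigma$ groups. Replace the path by the straight segment from $a_{j-1}$ to $a_j$, and serve each group by a loop from $a_j$. This adds at most $14r\theta/\sigma$ to the length.

The values $\theta$ sum to $O(m(\ell+k))$, so the total increase is $O(\epsilon m\ell)$.

Each leg now has $m$ paths and some loops, all of which we call *pieces*. Describe a piece by a vector with $k+1$ coordinates: its load and its *excess length*. The excess length of a loop is its length, and that of a path is its length minus $|a_j-a_{j-1}|$. All coordinates lie in $[0,2\sigma]$.

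*Distributing the pieces.* Take $m$ vehicles. Give each at most one large customer from each slot, served by a round trip from $a_j$. This adds at most $4rk/\sigma=4\zeta$ to a vehicle's length.

Assign the paths of each leg to the vehicles by a uniformly random cyclic shift. Assign each loop to a uniformly random vehicle. Make all these choices independently.

The total vector $X$ of the pieces on a vehicle is a sum of independent vectors with coordinates in $[0,2\sigma]$. Its mean $\mu$ is the same for all vehicles, and $\|\mu\|_1=O(k/\epsilon)$. Hence $E\|X-\mu\|_2^2\le2\sigma\|\mu\|_1$. The method of conditional expectations finds, in polynomial time, an assignment with
$$\sum_{\text{vehicles}}\|X-\mu\|_2^2=O(m\sigma k/\epsilon). \tag{4}$$

A vehicle with $\|X-\mu\|_2\le\zeta$ has length at most $(1+O(\epsilon))\ell$ and load at most $1+O(\epsilon)$.

For any other vehicle, divide its pieces greedily into batches whose totals are at most $\zeta$ in each coordinate. Every batch but the last has a coordinate of at least $\zeta/2$. Since $\|X-\mu\|_2>\zeta$, the number of batches is at most
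$$1+2\|X\|_1/\zeta=O\big(k\|X-\mu\|_2^2/(\epsilon\zeta^3)\big).$$
Give each batch its own vehicle, which follows the polygon on legs where the batch has no path. The large customers stay with the first batch. These vehicles satisfy the same bounds on length and load. By (4), their number is $O(m\sigma k^2/(\epsilon^2\zeta^3))=O(\epsilon m)$.

Each added vehicle increases the total length by one polygon, which is at most $\ell$. Service costs are unchanged. This proves Lemma 3, and with it Theorem 1. ∎

## 4. THE INVENTORY ROUTING PROBLEM

Retailer $i$ has a demand rate $D_i>0$, a holding cost rate $h_i>0$ and an order cost $K_i\ge0$. Vehicles have capacity $Q$ and are unlimited in number. Write $H_i=h_iD_i/2$ and $\gamma(S)=L(S)+K(S)$. We call $D(S)$ the *volume* of $S$.

A fixed partition policy divides $N$ into sets and gives each set $S$ a cycle time $t$ with $tD(S)\le Q$. As in Bramel and Simchi-Levi, the set costs
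$$\gamma(S)/t+tH(S)$$
per unit time. Our algorithm also outputs a tour for each set, and is charged for the length of that tour.

**Theorem 2.** *For every fixed $\epsilon>0$, a deterministic polynomial time algorithm finds, for any instance of the **IRP** in the Euclidean plane, a fixed partition policy that respects the vehicle capacity and costs at most $1+\epsilon$ times as much as the best fixed partition policy.*

A cycle time $t$ is a vehicle type with $\alpha_t=1/t$, $p_{it}=K_i/t+tH_i$ and $w_{it}=tD_i/Q$. The difficulty is that the number of relevant types is unbounded. Moreover, very different cycle times interact, because a retailer with small orders may use spare capacity at any of them.

By Lemma 1 and a change of units, assume that the instance is bounded and $Q=1$. Replacing $t$ by $t/\lambda$ makes a $\lambda$-feasible route feasible and multiplies its cost by at most $\lambda$. So it suffices to find $(1+O(\epsilon))$-feasible routes.

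For the same reason, at a loss of $1+O(\epsilon)$, we may round all $D_i$ and $H_i$ up to integer powers of $1+\epsilon$ and restrict cycle times to such powers. We call these cycle times *levels*. Sums over $t$ below run over levels. Note that $\sum_{t\ge s}1/t\le2/(\epsilon s)$.

Fix an optimal solution of the rounded problem. Let $Z^*$ be its cost and $t_i^*$ the level of retailer $i$. Let $\phi_i$ be the least cost of serving $i$ alone. Since $\max_i\phi_i\le Z^*\le\sum_i\phi_i$, trying $O(\log n)$ values gives a number $Z$ with $Z^*\le Z\le2Z^*$. Whenever we try several values, we keep the cheapest valid outcome.

Put $R_i=(2+K_i)D_i$. A feasible route has $\gamma(S)/t\ge\gamma(S)D(S)\ge\rho R(S)$, so
$$2D(N)\le R(N)\le Z/\rho. \tag{5}$$

We also use the tour partitioning of Haimovich and Rinnooy Kan. Suppose that $tD_i\le1/2$ for all $i\in S$, and that we have a tour of $S$ whose length plus $K(S)$ is at most $\bar\gamma$. Cutting it greedily at full loads takes at most $2tD(S)$ cuts, and each cut adds length at most 2. So $S$ can be served at level $t$ at a cost of at most
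$$\bar\gamma/t+4D(S)+tH(S). \tag{6}$$

### 4.1. Critical Levels

We first compute a *critical level* for each retailer. Much shorter cycle times will turn out to be unnecessary. At much longer ones, the retailer's exact position and order cost will hardly matter.

We use the following form of the prize-collecting theorem of Goemans and Williamson (1995); see Archer et al. (2011). Consider a rooted graph with nonnegative edge costs and vertex prizes. In polynomial time one can find a tree $T$ containing the root such that, for every tree $T'$ containing the root,
$$\operatorname{cost}(T)+2\operatorname{prize}(\text{outside }T)\le2\operatorname{cost}(T')+2\operatorname{prize}(\text{outside }T').$$
In particular, if some $T'$ has $\operatorname{cost}(T')<\operatorname{prize}(T')$, then $\operatorname{cost}(T)<2\operatorname{prize}(T)$.

Let $t_0$ be the largest level not exceeding $\epsilon^2\rho/Z$.

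**Lemma 4.** *In polynomial time we can assign a level $s_i\ge t_0$ to each retailer so that, with $\omega_i=R_i+H_is_i$ and $N_s=\{i:s_i=s\}$:*

*(a) $s_iD_i\le1/2$ for all $i$, and we have a tour of each $N_s$ whose length plus $K(N_s)$ is at most $4\epsilon^{-2}s\,\omega(N_s)$;*

*(b) $\omega(\{i:t_i^*<s_i\})\le4\epsilon Z$ and $\omega(N)\le3Z/\rho$.*

**Proof.** Process the levels $t\ge t_0$ in increasing order. Form the complete graph on the depot and the unassigned retailers. Attach to each such retailer $i$ a pendant edge of cost $K_i$, with prize $\epsilon^{-2}t(R_i+H_it)$ at its far end.

If the tree $T$ has $\operatorname{cost}(T)<2\operatorname{prize}(T)$, assign level $t$ to the retailers whose prizes it collects, and repeat. Otherwise pass to the next level. Doubling the trees gives the tours in (a).

When we leave level $t$, every set $S$ of unassigned retailers satisfies
$$R(S)+tH(S)\le\epsilon^2\gamma(S)/t. \tag{7}$$
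For $S=\{i\}$ this gives $tD_i\le\epsilon^2$. So the process ends after polynomially many levels, and $s_iD_i\le1/2$ if $s_i>t_0$. If $s_i=t_0$, the same bound follows from (5).

Apply (7) to $E_t=\{i:t_i^*\le t<s_i\}$. All optimal levels are at least $2\rho/Z>t_0$, and $E_t$ is covered by the optimal routes of level at most $t$. Hence $\sum_t\gamma(E_t)/t\le2Z/\epsilon$. A retailer with $t_i^*<s_i$ belongs to $E_t$ for $t=s_i/(1+\epsilon)$. This proves the first bound in (b). The second follows from the first, (5), and $\sum_iH_it_i^*\le Z$. ∎

We now fix the remaining constants. Divide $[-1,1]^2$ into $G$ square *cells* of side $\epsilon^2\rho$, and let $M=1/(\epsilon^3\rho)$. Choose an even power $\Lambda$ of $1+\epsilon$ so large that
$$\sqrt\Lambda\ge\frac{\Gamma}{\epsilon^4\rho},\qquad\text{where }\Gamma=G\big(2+(2M+1)\log_{1+\epsilon}\Lambda\big)^2.$$
All these numbers depend only on $\epsilon$.

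Let $\gamma_t$ be the total length and order cost of the tours in Lemma 4(a) with $s\le t/\sqrt\Lambda$. Lemma 4 and the choice of $\Lambda$ give
$$\sum_t\frac{\gamma_t}{t}\le\frac{8\,\omega(N)}{\epsilon^3\sqrt\Lambda}\le\epsilon Z,\qquad\qquad \Gamma\sum_{t\ge\Lambda t_0}\frac1t\le\epsilon Z. \tag{8}$$

Suppose that $\sqrt\Lambda s_iD_i\le1/2$ for all $i$ in a set $Y$. By (6) and (8), we can serve each $i\in Y$ at level $\sqrt\Lambda s_i$ at a total cost of at most
$$\epsilon Z+4D(Y)+\sqrt\Lambda\sum_{i\in Y}H_is_i. \tag{9}$$

Define the *deadline* of retailer $i$ as
$$u_i=\min\{1/D_i,\ D_i/(\epsilon H_i)\},$$
and call $i$ *flexible* if $u_i\ge\Lambda s_i$. A flexible retailer has $\sqrt\Lambda s_iD_i\le1/2$ and $\sqrt\Lambda H_is_i\le D_i$. So any set $Y$ of flexible retailers can be served at a cost of at most
$$\epsilon Z+5D(Y). \tag{10}$$

### 4.2. Bands of Levels

We use the shifting technique of Hochbaum and Maass (1985). For $o\in\{0,\dots,M-1\}$, the *boundaries* $\Lambda^{2(o+jM)}$, $j\in\mathbb Z$, divide the positive axis into *bands*. Each band includes its lower boundary and contains a constant number of levels. Write $T_b$ for the upper boundary of band $b$.

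A number is *near* a boundary $T$ if it lies in $[T/\Lambda,T\Lambda)$. Each positive number is near a boundary for exactly one $o$.

Set aside the retailers whose $s_i$ is near a boundary, and the flexible retailers whose $u_i$ is near a boundary. Choose $o$ so that their total weight $\omega$ is at most $2\omega(N)/M\le6\epsilon^3Z$. Retailers of the first kind form whole sets $N_s$, and we serve them by Lemma 4(a) and (6). We serve the rest of those set aside by (10). The total cost is $O(\epsilon Z)$, and we disregard these retailers from now on.

The *home band* of $i$ is the band containing $s_i$. If $i$ is flexible, its *last band* is the band containing $u_i$. Put $t_1=n/(\epsilon Z)$, and call a band *active* if it meets $[t_0,t_1]$. There are $O_\epsilon(\log n)$ active bands.

A retailer is *deferrable* if it is flexible, its home band is active, and its last band comes after its home band.

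**Lemma 5.** *There is a feasible solution $\mathcal S$ of cost at most $Z^*+O(\epsilon Z)$ in which each retailer is served alone at cost $\phi_i$, is served in its home band, or is **deferred**. A deferred retailer is deferrable and is served at a level $t\le u_i$ in an active band after its home band.*

**Proof.** We modify the optimal solution in three steps. Each step concerns only retailers not yet moved.

First, serve alone each retailer with $t_i^*>t_1$. This adds at most $2n/t_1=2\epsilon Z$.

Second, consider the retailers served before their home bands. They have $t_i^*<s_i/\Lambda$. Serve them at their levels $s_i$ by (6). Those in $N_s$ are covered by the optimal routes of level below $s/\Lambda$, so the first terms in (6) sum to at most $2Z/(\epsilon\Lambda)$. The other terms sum to $O(\epsilon Z)$ by Lemma 4(b).

Third, consider the retailers served after their home bands. They have $t_i^*>\Lambda s_i$. If also $t_i^*>u_i$, then $D_i<\epsilon H_it_i^*$, because $t_i^*D_i\le1$. Serve these retailers at the levels $\sqrt\Lambda s_i$, which lie in their home bands. By (9), this costs at most $5\epsilon Z+Z/\sqrt\Lambda$. The others have $\Lambda s_i<t_i^*\le\min\{u_i,t_1\}$, so they are deferred. ∎

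### 4.3. Proxies for Deferred Retailers

Only deferred retailers connect different bands. We will reserve room for them with artificial retailers, called *proxies*.

Let $i$ be deferrable, and let $b$ be a band after its home band and no later than its last band. The *class* of $i$ in $b$ consists of $b$, the cell of $i$, and the two numbers
$$\bar D=\max\Big\{D_i,\frac1{\Lambda T_b}\Big\},\qquad \bar\kappa=\max\Big\{\frac{H_i}{D_i},\frac1{\epsilon\Lambda T_b}\Big\}.$$
Since $u_i\ge T_b\Lambda^{-2M}$, the triple formed by the cell, $\bar DT_b$ and $\bar\kappa T_b$ lies in a fixed set of at most $\Gamma$ values. In particular, each band has at most $\Gamma$ classes.

A proxy of this class has demand rate $\bar D$, coefficient $H=\bar\kappa\bar D$, and no order cost. All proxies in a cell are placed at the position of one fixed retailer of that cell.

A deferrable retailer *fits* its own class in its last band. It also fits every class with its cell in a band $b$ strictly between its home and last bands. In the latter case $u_i\ge\Lambda T_b$, because $u_i$ is not near a boundary. Hence, whenever $i$ fits a class in band $b$,
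$$H_i/D_i\le\bar\kappa,\qquad\text{and either }D_i=\bar D\text{ or }D_i\le1/(\Lambda T_b). \tag{11}$$

The next lemma exchanges retailers and proxies in either direction. A retailer or proxy is *heavy* at level $t$ if its demand rate exceeds $\epsilon/t$.

**Lemma 6.** *Consider $m$ routes at level $t$ that are $\lambda$-feasible, with $\lambda\le2$. Let $X$ be a set of their customers. Let $X'$ be a new set, given with a tour whose length plus $K(X')$ is at most $\bar\gamma$. Suppose that:*

*(a) in every cell, the volume of $X'$ is at most that of $X$;*

*(b) the heavy members of $X'$ are matched to distinct members of $X$ with the same cell and demand rate.*

*Then in polynomial time we can replace $X$ by $X'$, using $(\lambda+\epsilon)$-feasible routes at level $t$. The sum of the lengths and order costs increases by $O(\bar\gamma+G+\epsilon\rho m)$.*

**Proof.** Put each heavy member of $X'$ in the place of its partner. A route receives at most $2/\epsilon$ of them, each at a detour of $O(\epsilon^2\rho)$.

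The other members of $X$ release some volume for each pair of a route and a cell. Regard these volumes as edge weights in a bipartite graph. Shift weight around cycles until the support is a forest, keeping the total at every vertex fixed. In this forest, at most $2G$ edges meet routes of degree two or more. Move each of those edges to a new route of its own. Now each route has room in at most one cell, and each old route passes through its cell.

The part of the given tour inside a cell, together with the boundary of the cell, is connected. Doubling and shortcutting gives, in each cell, a path through the remaining members of $X'$. These paths have total length $O(\bar\gamma+G)$.

Cut each path into consecutive stretches, one for each route with room in the cell. End a stretch as soon as its volume reaches that room. By (a), all members are placed, and no room is exceeded by more than $\epsilon/t$. Beyond the length of the stretch itself, inserting it adds $O(\epsilon^2\rho)$ to an old route and at most 2 to a new one. ∎

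Every route has length at least $2\rho$. Thus the terms $\epsilon\rho m/t$, summed over all levels, are at most $\epsilon$ times the cost of the solution.

### 4.4. The Algorithm

A *family* consists of the deferrable retailers with the same home band, the same cell, and the same pair $(\bar DT_b,\bar\kappa T_b)$ in their respective last bands $b$. Each home band has at most $\Gamma$ families. Order each family by last band, breaking ties arbitrarily. Then *each member fits every class that an earlier member fits*.

In the manner of the linear grouping of Fernandez de la Vega and Lueker (1981), divide each family into $O(1/(\epsilon\rho))$ consecutive *groups*. Each group is either a single retailer or has at most $\epsilon\rho$ times the volume of its family.

Let $A$ be one plus the total number of groups and of classes in active bands. Then $A=O_\epsilon(\log n)$. Put $U=\epsilon Z/A$.

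A *guess* specifies a volume $y_g$ for each group $g$ and a volume $z_\delta$ for each class $\delta$ in an active band. These are nonnegative multiples of $U$ with sum at most $2Z/\rho$. There are at most $2^{A+2A/(\epsilon\rho)}$ guesses, which is polynomial in $n$. This way of counting is borrowed from Chekuri and Khanna (2005).

For a given guess, each band defines an instance of Lemma 3.

- The types are the levels of the band. Loads are divided by $1+\epsilon$, so that $(1+\epsilon)$-feasible routes are allowed.
- The customers are the retailers with this home band and, if the band is active, $\lfloor z_\delta/\bar D\rfloor$ proxies of each of its classes $\delta$.
- A retailer has the outside option of being served alone, at cost $\phi_i$.
- A retailer in group $g$ has the outside option of being deferred, at no cost. This consumes $\lfloor nD_i/(\epsilon Z)\rfloor$ units of a budget $\lfloor ny_g/(\epsilon Z)\rfloor$.

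Each instance has a constant number of types and budgets. The budgets are $O_\epsilon(n)$. So is the number of proxies, since $T_b\le\Lambda^{2M}t_1$ in an active band.

**Lemma 7.** *Some guess has both of the following properties.*

*(a) The band instances have feasible solutions of total cost at most $Z^*+O(\epsilon Z)$.*

*(b) Let $Y$ be any set of retailers whose deferral respects the budgets. All but $O(\epsilon Z)$ of its volume can be assigned fractionally to classes that its members fit, without exceeding the volume of the proxies in any class.*

**Proof.** Let $Y^*$ be the set deferred in $\mathcal S$. Let $y_g$ be $D(Y^*\cap g)$ rounded up to a multiple of $U$.

For a level $t$ and a class $\delta$ in its band, let $V_{t\delta}$ be the volume of deferred retailers served at $t$ that have class $\delta$. Create $\lfloor V_{t\delta}/\bar D\rfloor$ proxies for this pair. Let $z_\delta$ be the total volume of the proxies created for $\delta$, rounded down to a multiple of $U$. By (5), this is a guess.

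(a) At each level with deferred retailers, replace them by the proxies just created, using Lemma 6. A heavy proxy has $\bar D>\epsilon/t>1/(\Lambda T_b)$. All retailers of its class therefore have demand rate exactly $\bar D$, which gives the required matching. We may take $\bar\gamma=2G$.

All levels involved are at least $\Lambda t_0$, so by (8) the transportation cost rises by $O(\epsilon Z)$. By the definition of $\bar\kappa$, the holding cost rises by at most $D(N)/(\epsilon\Lambda)\le\epsilon Z$. Deleting surplus proxies gives feasible solutions of all band instances.

(b) If $V_{t\delta}>0$, then $\bar D\le1/t$. Rounding down to whole proxies therefore loses $O(\epsilon Z)$ of volume in all, by (8). Rounding the $z_\delta$ loses at most $AU=\epsilon Z$. Thus the assertion holds for $Y^*$.

Now let $I$ be an initial segment of a family $\mathcal F$. It splits at most one group, and that group is not a single retailer. The budgets therefore imply
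$$D(Y\cap I)-D(Y^*\cap I)\le\epsilon\rho D(\mathcal F)+\sum_{g\subseteq\mathcal F}\Big(U+\frac{|g|\epsilon Z}{n}\Big).$$
Discard volume equal to the right-hand side from the beginning of $Y\cap\mathcal F$, or all of it if there is less. Every initial segment now contains no more volume of $Y$ than of $Y^*$.

Matching volumes in order sends each remaining portion of $Y$ to a portion of $Y^*$ that is no later in the family. It fits the class to which that portion was assigned, if any, and takes its place. The volume discarded over all families is at most $3\epsilon Z$. ∎

**Proof of Theorem 2.** For every guess, solve the nonempty band instances by Lemma 3 and carry out the steps below. We analyze the guess of Lemma 7. The band solutions then have total cost at most $Z^*+O(\epsilon Z)$, and their routes are $(1+O(\epsilon))$-feasible. It remains to serve the set $Y$ of retailers that they defer.

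A *destination* is a pair $(t,\delta)$ such that some proxy of class $\delta$ is served at level $t$. Its capacity is the volume of those proxies. By a maximum flow computation, assign as much of the volume of $Y$ as possible to destinations whose classes the retailers fit. Send the rest to an artificial destination. By Lemma 7(b), this rest is $O(\epsilon Z)$.

We round the assignment as in Lenstra, Shmoys and Tardos (1990). Cancel cycles so that its support is a forest. Root each tree, taking the artificial destination as the root of its tree.

Every retailer that is split among several destinations has a child $(t,\delta)$, and these children are distinct. For such a retailer, $D_i\le\bar D\le2/t$ and $t\ge\Lambda s_i\ge\Lambda t_0$. By (8), the split retailers have total volume at most $2\epsilon Z$. Serve them, together with the retailers at the artificial destination, by (10). This costs $O(\epsilon Z)$.

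Every other member of $Y$ is assigned wholly to one destination. At each level $t$ that receives retailers, use Lemma 6 to put them in place of the proxies. Condition (a) holds by the capacities. By (11), a heavy retailer has the same demand rate as the proxies of its destination, so the capacities also give condition (b).

These retailers have $s_i\le t/\Lambda$, so we may take $\bar\gamma=\gamma_t$. By (8), the transportation and order costs rise by $O(\epsilon Z)$. By (11), the holding cost does not rise. Delete the proxies at all other levels.

Including the retailers set aside in subsection 4.2, every retailer is now on exactly one route. The routes are $(1+O(\epsilon))$-feasible and cost at most $Z^*+O(\epsilon Z)=(1+O(\epsilon))Z^*$. Shortening the cycle times by a factor $1+O(\epsilon)$ restores the capacity exactly. Every step is deterministic and takes polynomial time. ∎

## 5. CONCLUDING REMARKS

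Theorem 2 also supplies a lower bound of the kind Bramel and Simchi-Levi used to assess their heuristic. The cost of the computed policy, divided by $1+\epsilon$, is a lower bound on all fixed partition policies. It is within a factor $1+\epsilon$ of the best such policy on every planar instance.

The degree of the polynomial grows very quickly with $1/\epsilon$, so the schemes are not practical as stated. The plane is used in Lemmas 1, 2 and 6, and we make no claim for higher dimensions. Finally, Theorem 2 compares with fixed partition policies only. It does not settle whether the optimum over all replenishment policies has an approximation scheme.
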